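# Distributed equilibrium seeking in aggregative games: optimal linear convergence under local and coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a distributed algorithm that converges linearly in strongly monotone aggregative games with both arbitrary closed convex local constraints and $m$ convex coupling constraints. This extends a theorem of Carnevale et al. for local constraints, and solves the problem left open in their paper. The coupling constraints need only admit a Lagrange multiplier. If $\kappa$ is the condition number of the game, accuracy $\epsilon$ costs each agent $O((\kappa+m)\log(1/\epsilon))$ gradient and proximal steps. The exponent of convergence does not depend on the dimension of the strategies or on the geometry of the constraints. A matching lower bound shows that the order $\kappa+m$ is optimal among deterministic methods, even centralized ones. A variant with closed-form updates achieves $\kappa+m^2$.

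## I. Introduction

In an aggregative game, the agents affect each other's costs only through one aggregate quantity. Applications typically involve two kinds of constraints. Local ones describe what each device can do, and coupling ones describe shared resources. We seek an equilibrium subject to both, when data are private and messages travel only along the edges of a directed graph.

For local constraints, a distributed method with diminishing stepsize appears in [3], and a linearly convergent proximal method in [4]. The starting point of this paper is the gradient scheme TRADES of Carnevale, Fabiani, Fele, Margellos and Notarstefano. They prove that $\|x^t-x^\star\|\le a_1e^{-a_2t}$ for strongly monotone Lipschitz games with closed convex local sets and a possibly nonlinear aggregator [1, Th. III.4]. In [2], they obtain a linear rate with affine coupling constraints of full row rank, but without local constraints. Retaining linear convergence with both kinds is the problem stated in the conclusion of [1].

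Distributed methods that converge with both kinds are given in [4]–[6], and nonlinear coupling constraints are studied in [7]. With a coordinator, a linear rate is known for affine pseudo-gradients and polyhedral sets [8]. For general convex sets, one can run a cutting-plane method in the whole strategy space [9], but its exponent deteriorates with the total dimension. In centralized optimization with few constraints, cutting planes for the multipliers have been nested with gradient methods [10], [11]. The costs of the nested loops multiply, which gives at least two factors of $\log(1/\epsilon)$.

We prove linear convergence with both kinds of constraints, for all the costs, local sets and networks admitted in [1]. The coupling constraints may be nonlinear, nonsmooth or redundant. To our knowledge, this is the first dimension-independent linear rate at this generality, even for a centralized method. The costs of the game and of the constraints add, and we show that their sum is optimal.

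The algorithm maintains a joint probability density over strategies and multipliers. It periodically resets the strategy part to a Gaussian, but keeps what it has learned about the multipliers. Several ingredients are borrowed:

- the separating hyperplanes come from [12], [13];
- querying the mean is the center-of-gravity method, see [14], which is used with log-concave priors in [15];
- comparison with a shifted Gaussian comes from PAC-Bayesian margin bounds [16];
- the quadratic updates of Section IV are related to [17];
- exact finite-time averaging, which replaces the tracking mechanism of [1], is from [18], [19];
- the lower bound uses resisting oracles [14], and its part in $\kappa$ is known [20].

*Notation:* $P_X[\cdot]$ is the projection onto $X$, $\mathbf 1$ is a vector of ones, $A^\dagger$ is the pseudoinverse, and $\|p\|_\Sigma^2=p^\top\Sigma p$. Vector inequalities hold componentwise. For a density $\pi$, we write $\mathbb P_\pi$ and $\mathbb E_\pi$ for probability and expectation.

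## II. Problem setup and case study

### A. Problem setup

Agent $i\in\mathcal I=\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{n_i}$, and $x\in\mathbb R^n$ stacks these choices. The game is

$$
\forall i\in\mathcal I:\quad \min_{x_i\in X_i}J_i(x_i,\sigma(x))\quad\text{s.t.}\quad c(x):=\sum_{j\in\mathcal I}c_j(x_j)\le0. \tag{1}
$$

Here $\sigma(x)=\frac1N\sum_j\phi_j(x_j)\in\mathbb R^d$ and $c_j:\mathbb R^{n_j}\to\mathbb R^m$, with $m\ge1$. Only agent $i$ has access to $J_i,\phi_i,c_i,X_i$. The setting of [1] is the case $m=1$, $c\equiv0$.

Let $X=\prod_iX_i$. The pseudo-gradient $F$ has blocks $F_i(x)=\tilde F_i(x_i,\sigma(x))$, where

$$
\tilde F_i(x_i,s)=\nabla_1J_i(x_i,s)+\tfrac1N\nabla\phi_i(x_i)\nabla_2J_i(x_i,s).
$$

**Definition II.1** (Variational equilibrium). A point $x^\star\in X$ with $c(x^\star)\le0$ is a variational equilibrium of (1) if $F(x^\star)^\top(x-x^\star)\ge0$ for all $x\in X$ with $c(x)\le0$.

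Under the assumptions below, this point is unique and is a generalized Nash equilibrium. For $c\equiv0$ it is the Nash equilibrium.

### B. Case study: voltage support with hard limits

In the case study of [1], $x_i$ is the active and reactive power schedule of a vehicle charger. The set $X_i$ is an intersection of affine constraints and disc constraints on apparent power. The aggregate $\sigma(x)=\Phi x$ is the induced change in bus voltages, and

$$
J_i(x_i,s)=r^\top x_i+\|x_i\|_{H_1}^2+\|s-\bar\sigma\|_{H_2}^2,\qquad H_1,H_2\succ0. \tag{2}
$$

This cost penalizes voltage deviations but does not bound them. Upper and lower limits on selected entries of $\Phi x$ give a game of the form (1). Its local sets are not polyhedral, and its coupling constraints have linearly dependent rows.

General convex local sets can also destroy the error bound on which linear rates for primal-dual methods usually rest. Take

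$$
X=\{x\in\mathbb R^2:x_2\ge|x_1|^{3/2}\},\qquad F(x)=x+(-1,1),\qquad c(x)=x_1.
$$

Slater's condition holds, $x^\star=0$, and the unique multiplier is $1$. For small $s>0$, consider $x=(s^2,s^3)$ and $\lambda=1-s^2-\frac32s(1+s^3)$. This pair satisfies stationarity exactly, and feasibility and complementarity up to $s^2$. Its distance from the solution is nevertheless at least $\frac32s$.

## III. Equilibrium seeking algorithm

### A. Algorithm description and main result

The agents communicate over a directed graph $\mathcal G$ with self-loops. Its weight matrix $\mathcal W$ has $w_{ij}>0$ if $i$ receives from $j$, and $w_{ij}=0$ otherwise. They know $N$, a strong monotonicity constant $\mu$, and a Lipschitz constant $L$ of $F$. Put $\kappa=L/\mu\ge1$.

The basic operation is a *probe* at $(y,\lambda)\in\mathbb R^n\times\mathbb R^m_+$:

$$
\begin{aligned}
u_i&=\arg\min_{x_i\in X_i}\Big\{F_i(y)^\top x_i+\lambda^\top c_i(x_i)+\tfrac L2\|x_i-y_i\|^2\Big\},\\
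v&=y-u-\tfrac1L\big(F(y)-F(u)\big),\qquad g=\tfrac1Lc(u).
\end{aligned}\tag{3}
$$

For $c_i(x_i)=A_ix_i-b_i$, the first line is the projected gradient step $u_i=P_{X_i}[y_i-(F_i(y)+A_i^\top\lambda)/L]$. A probe defines the affine function

$$
\xi(x,p)=v^\top(y-x)+g^\top(p-\lambda). \tag{4}
$$

It vanishes at $(y,\lambda)$, and we will see that it is nonnegative at every primal-dual solution.

We probe at the mean of a density $\pi$ on pairs $(x,p)$. If $\xi$ is substantially negative on a substantial part of the mass, a *null step* penalizes that part. Otherwise, a *serious step* tilts $\pi$ and records $u$. The recorded points are later averaged.

> **Algorithm 1**
>
> **Initialization:** $S=\lceil480\kappa\rceil$, $M=S+m$, $\bar x=x^0$, $\theta=1$, and $\psi(p)=e^{-\mathbf 1^\top p}$ on $\mathbb R^m_+$.
>
> **For** phases $k=0,1,\dots$ **do**
>
> 1. Let $\pi$ be the product of the Gaussian density $\mathcal N(\bar x,\theta I)$ and $\psi$.
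> 2. Iterate until the phase contains $S$ serious steps or $80M$ null steps:
>    - Probe at the mean $(y,\lambda)$ of $\pi$, and set $Z=\xi/(10\theta)$.
>    - If $\mathbb P_\pi(Z\le-1)\ge1/5$, set $\chi=\min\{1,e^Z\}$ (null step). Otherwise set $\chi=e^{Z/12}$ (serious step).
>    - Replace $\pi$ by $\chi\pi/\mathbb E_\pi\chi$.
> 3. Replace $\psi$ by the $p$-marginal of $\pi$.
> 4. If there were $S$ serious steps, replace $\bar x$ by the average of their points $u$ and halve $\theta$. Otherwise the phase *fails*: keep $\bar x$ and double $\theta$.

Let $x^t$ be the value of $\bar x$ after $t$ communication rounds. The proof below shows that agent $i$ only needs its own block of each vector in $\mathbb R^n$. We make three assumptions.

**Assumption III.1** (Local sets and costs). Each $X_i$ is nonempty, closed and convex. The map $F$ is $\mu$-strongly monotone and $L$-Lipschitz on $\mathbb R^n$.

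**Assumption III.2** (Coupling constraints). The components of each $c_i$ are convex. There exist $x^\star\in X$ and $\lambda^\star\ge0$ such that $c(x^\star)\le0$ and

$$
F(x^\star)^\top(x-x^\star)+\lambda^{\star\top}c(x)\ge0\qquad\forall x\in X. \tag{5}
$$

This says that the variational equilibrium has a multiplier, possibly not unique. Slater's condition is sufficient. Taking subgradients at $x^\star$, we fix $G\ge1$ such that

$$
\tfrac1Lc(x)\ge-G\,(1+\|x-x^\star\|)\,\mathbf 1\qquad\forall x. \tag{6}
$$

The algorithm uses neither $G$ nor any bound on $(x^\star,\lambda^\star)$.

**Assumption III.3** (Network). $\mathcal G$ is strongly connected and $\mathcal W$ is doubly stochastic.

Assumptions III.1 and III.3 follow from those of [1]. Let $\Delta$ be the number of rounds used to deliver the sum of $N$ local vectors to all agents. Iterations with $\mathcal W$ achieve $\Delta=2N-1$, as shown below. Alternatively, one can sum along a preassigned shortest-path in-tree and broadcast along an out-tree. Then $\Delta$ is at most twice the diameter of $\mathcal G$.

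**Theorem III.4.** *Under Assumptions III.1–III.3, for every $x^0\in\mathbb R^n$, Algorithm 1 satisfies*

$$
\|x^t-x^\star\|\le a_1e^{-a_2t},\qquad a_2=\frac1{1500\,\Delta\,(\lceil480\kappa\rceil+m)},
$$

*where $a_1=3\sqrt M\,2^{C_0/(4M)}$ and*

$$
C_0=1+\|x^0-x^\star\|^2+\|\lambda^\star\|_1+m\log(8\kappa mG).
$$

*Each iteration takes $3\Delta$ rounds, with messages of $O(d+m+\kappa)$ numbers. In each iteration, agent $i$ evaluates $\tilde F_i$ and $\phi_i$ twice, evaluates $c_i$ once, and solves its problem in (3) once. If $x^0\in X$, then $x^t\in X$ for all $t$.*

Thus $O((\kappa+m)\log(a_1/\epsilon))$ iterations give accuracy $\epsilon$. The shapes of the local sets and the conditioning of the coupling constraints can affect only $a_1$.

As usual for center-of-gravity methods, the theorem assumes exact arithmetic and does not count the cost of evaluating integrals. The description of $\psi$ also grows with the number of phases. Section IV gives a variant with no integrals and fixed memory.

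### B. Proof of Theorem III.4

The idea is that failed phases and inaccurate averages both force $\psi$ to grow near $\lambda^\star$. Since $\psi$ has total mass one, neither can happen too often. The proof has five steps.

*1. Distributed implementation:* We first recall exact averaging [18], [19]. For each coordinate, the agents run $z^{\tau+1}=\mathcal Wz^\tau$ for $2N-1$ rounds. Agent $i$ then finds $b_0,\dots,b_{N-1}$, summing to one, such that $\sum_lb_lz_i^{\tau+l}$ has the same value for $\tau=0,\dots,N$.

Such coefficients exist because $1$ is a simple eigenvalue of $\mathcal W$: divide the characteristic polynomial by the corresponding linear factor and normalize. For any solution, the first $N$ differences of $\tau\mapsto\sum_lb_lz_i^{\tau+l}$ vanish. By Cayley–Hamilton they all vanish. The common value therefore equals the limit, which is the average of $z^0$.

Let the columns of $V$ be the vectors $v$ of the current phase. An iteration uses three network sums. They deliver $\sigma(y)$, then $(\sigma(u),c(u))$, and then the new column of $V^\top V$, which has at most $81M$ entries.

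Put $\zeta=V^\top(x-\bar x)$. Suppose inductively that every probe so far was at a point $y=\bar x+V\beta$, with $\beta$ and $\lambda$ known to all agents. Then each $\xi$ is a commonly known affine function of $(\zeta,p)$.

Under the initial density of the phase, $\zeta\sim\mathcal N(0,\theta V^\top V)$. The component of $x-\bar x$ orthogonal to the range of $V$ is centered and independent of $(\zeta,p)$, and reweighting by functions of $(\zeta,p)$ preserves this. Hence every agent knows the law of $(\zeta,p)$ under $\pi$. This law determines the test, the marginal $\psi$, and the next mean

$$
y=\bar x+V(V^\top V)^\dagger\,\mathbb E_\pi\zeta,\qquad\lambda=\mathbb E_\pi p\ge0.
$$

Agent $i$ obtains $y_i$ from its own rows of $V$. This closes the induction.

*2. Separation:* For $\nu\in(0,1]$, define the cube

$$
\mathcal B_\nu=\lambda^\star+\Big[0,\frac{\nu}{2\kappa mG}\Big]^m.
$$

**Lemma III.5.** *Every probe satisfies*

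$$
\xi(x^\star,p)\ge\tfrac12\|v\|^2+\tfrac1{2\kappa}\|u-x^\star\|^2-\nu\qquad\forall p\in\mathcal B_\nu. \tag{7}
$$

*Proof.* Let $r=\|u-x^\star\|$. Note that $F(y)+L(u-y)=F(u)-Lv$ and $\lambda^\top c(x^\star)\le0$. Optimality of $u$, tested at $x^\star$, therefore gives

$$
(Lv-F(u))^\top(u-x^\star)\ge\lambda^\top c(u).
$$

Strong monotonicity and (5) give $F(u)^\top(u-x^\star)\ge\mu r^2-\lambda^{\star\top}c(u)$. Lipschitz continuity gives $\|v-(y-u)\|\le\|y-u\|$, that is, $v^\top(y-u)\ge\frac12\|v\|^2$. Together these yield

$$
\xi(x^\star,\lambda^\star)\ge\tfrac12\|v\|^2+r^2/\kappa.
$$

Finally, by (6) and $1+r\le2+r^2$,

$$
g^\top(p-\lambda^\star)\ge-\frac\nu{2\kappa}(1+r)\ge-\nu-\frac{r^2}{2\kappa}.\qquad\square
$$

*3. Normalizing constants:* We use two classical facts about a log-concave density $\pi$; see [21]. Its marginals are log-concave, and so is $r\mapsto\mathbb P_\pi(Z>r)$ for affine $Z$ (Prékopa). Every closed half-space containing its mean has probability at least $1/e$ (Grünbaum's inequality).

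**Lemma III.6.** *All densities in Algorithm 1 are well defined and log-concave. At a null step $\mathbb E_\pi\chi\le e^{-1/10}$, and at a serious step $\mathbb E_\pi\chi\le2$.*

*Proof.* Suppose $\pi$ is a log-concave density, so that its mean exists. At a null step,

$$
\mathbb E_\pi\chi\le1-(1-e^{-1})/5\le e^{-1/10}.
$$

At a serious step, $\mathbb P_\pi(Z>-1)\ge4/5$. Since $Z$ vanishes at the mean, $\mathbb P_\pi(Z>0)\le2/3$. Log-concavity then gives $\mathbb P_\pi(Z>r)\le(5/6)^r\le e^{-r/6}$ for $r\ge0$. Thus

$$
\mathbb E_\pi e^{Z/12}\le1+\int_0^\infty\tfrac1{12}e^{r/12}e^{-r/6}\,dr=2.
$$

Both choices of $\chi$ are positive and log-concave. Products and marginals preserve log-concavity, so the claim follows by induction. $\square$

*4. The effect of one phase:* Let $\bar x^k,\theta_k,\psi_k$ be the values at the start of phase $k$, and put $E_k=\|\bar x^k-x^\star\|^2/\theta_k$. Set $f_k=1$ if the phase fails and $f_k=0$ otherwise.

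**Lemma III.7.** *If $\nu\le\min\{1,\theta_k/4\}$, then*

$$
\log\frac{\psi_{k+1}(p)}{\psi_k(p)}\ge E_{k+1}-E_k+4Mf_k-S\qquad\forall p\in\mathcal B_\nu. \tag{8}
$$

*Proof.* Write $\theta=\theta_k$, and let $\hat\chi_j$ be the normalized factors $\chi/\mathbb E_\pi\chi$ of the phase. The ratio in (8) is the expectation of $\prod_j\hat\chi_j(x,p)$ under $x\sim\mathcal N(\bar x^k,\theta I)$.

Change the measure to $\mathcal N(x^\star,\theta I)$, whose relative entropy with respect to the former is $E_k/2$. Jensen's inequality gives

$$
\log\frac{\psi_{k+1}(p)}{\psi_k(p)}\ge-\frac{E_k}2+\sum_j\mathbb E\log\hat\chi_j(x,p),\qquad x\sim\mathcal N(x^\star,\theta I). \tag{9}
$$

For a given step, $\xi(x,p)=\xi(x^\star,p)-\sqrt\theta\,\|v\|\,Y$, with $Y$ a standard normal scalar. Write $Y_+=\max\{Y,0\}$. By (7),

$$
\xi(x,p)\ge\tfrac12\|v\|^2-\sqrt\theta\,\|v\|\,Y-\tfrac\theta4\ge-\theta\big(\tfrac12Y_+^2+\tfrac14\big).
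$$

Since $\mathbb EY_+^2=1/2$, we get $\mathbb E\min\{0,Z\}\ge-1/20$. By Lemma III.6, each null step therefore contributes at least $1/10-1/20=1/20$ to (9). Each serious step contributes at least

$$
\frac{\xi(x^\star,p)}{120\theta}-\log2\ \ge\ \frac{\|u-x^\star\|^2}{240\kappa\theta}-1.
$$

If the phase fails, it has $80M$ null steps and fewer than $S$ serious steps. The right side of (9) is then at least $-E_k/2+4M-S$. This is (8), because $E_{k+1}=E_k/2$.

Otherwise, convexity of the squared norm shows that the serious steps contribute at least

$$
\frac{S\,\|\bar x^{k+1}-x^\star\|^2}{240\kappa\theta}-S\ge E_{k+1}-S,
$$

since $S\ge480\kappa$ and $\theta_{k+1}=\theta/2$. Again (8) follows. $\square$

*5. Summation over phases:* Fix $K$, and let $K_f$ count the failures among the first $K$ phases. Since $\theta_k\ge2^{-k}$, Lemma III.7 applies to all these phases with $\nu=2^{-K}/4$. On $\mathcal B_\nu$ we have $\log\psi_0\ge-\|\lambda^\star\|_1-1$, and hence

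$$
\log\psi_K\ge-\|\lambda^\star\|_1-1+E_K-E_0+4MK_f-KS.
$$

The cube has volume $(2^K\cdot8\kappa mG)^{-m}$, and $\psi_K$ integrates to one. Therefore

$$
E_K+4MK_f\le C_0+K(S+m\log2)\le C_0+KM.
$$

Now $\theta_K=2^{-K}4^{K_f}$, and $r\le4^r$ for $r\ge0$. It follows that

$$
\|\bar x^K-x^\star\|^2=\theta_KE_K\le4M\,2^{-K}\,4^{K_f+E_K/(4M)}\le4M\,2^{(C_0/M-K)/2}.
$$

A phase has at most $81M$ iterations. After $t$ rounds, the number of completed phases is thus $K\ge t/(243M\Delta)-1$. Substituting and taking square roots gives the stated bound. Finally, each $\bar x^k$ is either $x^0$ or an average of points of $X$. $\blacksquare$

## IV. A variant with closed-form updates

### A. Algorithm description and result

We replace the density by a positive definite quadratic

$$
Q(x,p)=\alpha\big\|x-y+\alpha^{-1}U(p-\lambda)\big\|^2+\|p-\lambda\|_\Sigma^2, \tag{10}
$$

with $\alpha>0$, $U\in\mathbb R^{n\times m}$ and $\Sigma\succ0$. Every strictly convex quadratic with minimum zero, whose Hessian in $x$ is a multiple of the identity, has this form. The matrix $\Sigma$ is the Schur complement of the $x$-block.

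> **Algorithm 2**
>
> **Initialization:** $\tau=1/(72m)$ and $Q=(\|x-x^0\|^2+\|p\|^2)/R^2$. The output is $x^0$.
>
> **Repeat**
>
> 1. If $\lambda\ge0$, probe at $(y,\lambda)$. Otherwise pick $l$ with $\lambda_l<0$, and define $\xi$ by (4) with $v=0$ and $g$ the $l$-th unit vector.
> 2. Set $\ell=g+U^\top v/\alpha$ and $\omega=\|\ell\|_{\Sigma^{-1}}$.
> 3. If $\lambda\ge0$ and $\alpha^2\omega^2\le\alpha\|v\|^2+\frac1{2\kappa}$, take a serious step:
> $$Q'=Q+\alpha\big(\tfrac12\|v\|^2+\tfrac1{2\kappa}\|x-u\|^2-\xi\big),\qquad\rho=1+\tfrac1{4\kappa}.$$
> Otherwise take a null step, with $b(p)=\ell^\top(p-\lambda)/\omega$:
> $$Q'=Q-\tau(\xi/\omega+\tau)(1-b),\qquad\rho=1+2\tau^2.$$
> 4. Replace $Q$ by $(Q'-\min Q')/\rho$. After a serious step, change the output to $P_X[y]$, using the new $y$.

Agent $i$ stores its rows of $y$ and $U$, together with copies of $\alpha,\lambda,\Sigma,U^\top U$. Up to scaling, an update changes $U$ only by a multiple of $v\ell^\top$. The $x$-gradient of $Q'$ at the old center is a combination of $v$ and $y-u$, and a multiple of $v$ at a null step.

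Eliminating $x$ therefore reduces the update to an $m\times m$ system. Beyond the probe, it needs only the network sums $\|v\|^2$, $U^\top v$ and $U^\top(y-u)$. An iteration takes at most $3\Delta$ rounds, with messages of $O(d+m)$ numbers. Updating $Q$ costs agent $i$ $O(n_im+m^3)$ arithmetic operations.

**Theorem IV.1.** *Let Assumptions III.1–III.3 hold, let $R\ge1+\|(x^0-x^\star,\lambda^\star)\|$, and put $B=\log(576R\kappa^2m^2G)$. After $j$ iterations, the distance from the output of Algorithm 2 to $x^\star$ is at most*

$$
\sqrt{3\kappa}\,R\,e^{2B/9}\exp\Big(-\frac{j}{24(\kappa+216m^2)}\Big).
$$

### B. Proof of Theorem IV.1

Write $\hat x=x-y+\alpha^{-1}U(p-\lambda)$, so that $\xi=-v^\top\hat x+\ell^\top(p-\lambda)$.

*1. Serious steps:* Dropping the term $\|x-u\|^2$ and completing squares gives

$$
\min Q'\ge\tfrac14\big(\alpha\|v\|^2-\alpha^2\omega^2\big)\ge-\tfrac1{8\kappa}.
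$$

The update multiplies $\alpha$ by $1+1/(4\kappa+1)$. Thus $\log\alpha$ increases by an amount in $[\frac1{6\kappa},\frac1{4\kappa}]$. Adding a convex quadratic cannot decrease the Schur complement, so $\log\det\Sigma$ decreases by at most $m\log\rho\le m/(4\kappa)$.

The added curvature also ensures that the new quadratic satisfies

$$
Q(x,p)\ge\frac{\alpha}{2\kappa+1}\|x-y\|^2, \tag{11}
$$

where $\alpha$ and $y$ have their new values.

*2. Null steps:* Here $\omega>0$ and $\vartheta:=\|v\|^2/(\alpha\omega^2)\le1$. Choose coordinates for $p$ in which $\|p-\lambda\|_\Sigma^2=b^2+\|p_\perp\|^2$. Then

$$
\min_xQ'=\|p_\perp\|^2+b^2-\tau(b+\tau)(1-b)-\tfrac14\tau^2\vartheta(1-b)^2.
$$

This is at least $b^2-\tau|b|-\frac32\tau^2\ge-2\tau^2$. The coefficient of $b^2$ is $1+\tau-\tau^2\vartheta/4\ge e^{\tau/2}$, so $Q'$ is strictly convex. Consequently $\log\det\Sigma$ increases by at least $\tau/2-2m\tau^2\ge\tau/4$, while $\log\alpha$ decreases by at most $2\tau^2$.

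*3. Invariance:* Suppose the first $j$ iterations contain $s$ serious and $h$ null steps. Put $\nu=\tau e^{-s/(4\kappa)}/(2\kappa)$. Since initially $\alpha\le1$, we have $\alpha\nu\le\tau/(2\kappa)$ throughout these iterations.

We claim that $Q\le1$ on $\{x^\star\}\times\mathcal B_\nu$ throughout. This holds initially by the choice of $R$. At a serious step, (7) gives $Q'\le1+\alpha\nu\le1+\frac1{8\kappa}$ on this set.

At a null step, $|b|\le1$ on the set, and also $\xi\ge-\tau\omega$. Indeed, if $\lambda_l<0$ was picked, then $\xi=p_l-\lambda_l\ge0$. Otherwise the test gives $\alpha\omega\ge1/(2\kappa)$, so (7) yields $\xi\ge-\nu\ge-\tau\omega$. Thus $Q'\le Q\le1$ on the set.

In both cases, the bounds on $\min Q'$ show that the new quadratic is again at most one there.

*4. Counting:* The ellipsoid $\{\|p-\lambda\|_\Sigma\le1\}$ contains $\mathcal B_\nu$ and has volume at most $2^m(\det\Sigma)^{-1/2}$. Hence

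$$
\frac{\tau h}4-\frac{ms}{4\kappa}\le\log\det(R^2\Sigma)\le2mB+\frac{ms}{2\kappa}.
$$

This gives $h\le216m^2s/\kappa+576m^2B$, and therefore

$$
\log(R^2\alpha)\ge\frac s{6\kappa}-2\tau^2h\ge\frac s{12\kappa}-\frac{2B}9,
\qquad
\frac s\kappa\ge\frac j{\kappa+216m^2}-\frac{8B}3.
$$

Apply the first bound and (11) just after the latest serious step. Since $Q(x^\star,\lambda^\star)\le1$, the output error is at most $\sqrt{3\kappa}\,Re^{B/9}e^{-s/(24\kappa)}$. This also holds if $s=0$. The second bound completes the proof. $\blacksquare$

## V. Optimality of the rate

### A. Oracle model and result

Consider any deterministic algorithm, possibly centralized, with unlimited computing power. It knows the coupling constraints. It learns the other data through calls that return $\tilde F_i$, $\phi_i$ or $P_{X_i}$ at a point of its choice.

Call a game *normalized* if it satisfies Assumptions III.1 and III.2 with

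$$
\mu=1,\quad L=\kappa,\quad G=1,\quad\|x^\star\|\le1,\quad\|\lambda^\star\|_\infty\le2,
$$

and its coupling constraints are affine and satisfy Slater's condition. The dimensions $n$ and $d$ are unrestricted.

**Theorem V.1.** *Let $N\ge2$, $\kappa\ge2$ and $m,T\ge1$. For every such algorithm making at most $T$ calls per agent, there is a normalized game on which its output $\hat x$ satisfies*

$$
\|\hat x-x^\star\|\ge\frac1{2000\,m}\exp\Big(-\frac{12\,T}{\kappa+m}\Big).
$$

On normalized games with $x^0=0$, the constant $a_1$ in Theorem III.4 is bounded in terms of $\kappa$ and $m$ alone. The optimal number of calls per agent is therefore $\Theta((\kappa+m)\log(1/\epsilon))$ as $\epsilon\to0$.

### B. Proof of Theorem V.1

Agents not mentioned below have $X_i=\{0\}$, $J_i=x_i^2/2$, $\phi_i=0$ and $c_i=0$. Step 1 treats $\kappa\ge m$, and Steps 2–4 treat $m\ge\kappa$. Auxiliary symbols are local to each construction.

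*1. The term $\kappa$:* We recall the standard chain construction. Agents 1 and 2 are unconstrained, $\sigma(x)=(x_1,x_2)$, and $c\equiv-\mathbf 1$. Let $\beta=(\kappa-1)/3$, and let $q\in(0,1)$ solve $q=\beta(1-q^2)$. Then $q\ge e^{-1/(2\beta)}\ge e^{-3/\kappa}$.

Take orthonormal vectors $e_1,\dots,e_K$ lying alternately in the two agents' spaces, and set

$$
F(x)=x+\beta\sum_{j<K}(e_je_{j+1}^\top-e_{j+1}e_j^\top)x+\beta q\,e_Ke_K^\top x-\sqrt{1-q^2}\,(1+\beta q)e_1.
$$

This map is 1-strongly monotone and $\kappa$-Lipschitz, and its zero is $x^\star=\sqrt{1-q^2}\sum_jq^{j-1}e_j$. Its diagonal blocks are symmetric. It therefore comes from quadratic costs that depend on $x_i$ and on the other agent's block of the aggregate. Each call to $\tilde F_i$ is answered by one evaluation of $F$.

In sufficiently high dimension, choose $e_{j+1}$ after the $j$-th evaluation point is announced, orthogonal to all evaluation points so far. That answer depends only on $e_1,\dots,e_{j+1}$. Choose the vectors with index above $2T+1$ orthogonal to all evaluation points and to $\hat x$. For large $K$,

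$$
\|\hat x-x^\star\|\ge\tfrac12q^{2T+1},
$$

which proves the claim when $\kappa\ge m$.

*2. Nested polytopes for the term $m$:* Agent 1 has strategy $x=(a,h,z)\in\mathbb R^m\times\mathbb R\times\mathbb R^{2T'+2}$, where $K=\lceil T/m\rceil$ and $T'=Km$. Set

$$
J_1=h+\tfrac12\|x\|^2,\qquad\phi_1=0,\qquad c(x)=a.
$$

Only $X_1$ is unknown. We may assume that there are exactly $T'$ projection calls. Group them into stages $k=0,\dots,K-1$ of $m$ calls each.

Put $\delta_k=8^{-k}/(2500m)$, $\rho_k=8^{-k}/2$, $p_0=\mathbf 1$ and $\eta_0=0$. Define affine maps into the $(a,h)$-space by

$$
\Gamma_k(u,w)=\big(\delta_ku,\ \eta_k-\delta_kp_k^\top u+\delta_k\rho_kw\big).
$$

Let $f_1,\dots,f_m$ be the unit vectors of $\mathbb R^m$. For $s\in\{-1,0,1\}^m$, let $\mathcal R(s)$ be the convex hull of the following *generators*:

- $(\pm f_l,2)$ for every $l$;
- $(\pm f_l,0)$ for every $l$ with $s_l=0$.

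Each stage starts with $s=0$. At call $j$, let $C_j=\Gamma_k(\mathcal R(s))$. Step 3 selects one generator. If it is $(\pm f_l,0)$, we set $s_l=\pm1$ accordingly. At the end of the stage, put

$$
p_{k+1}=p_k+\rho_ks,\qquad\eta_{k+1}=\eta_k+\delta_k\rho_k/2.
$$

Regard $j=T'+1$ as the first index of stage $K$. For $j$ in stage $k$, put $\varepsilon_j=10\delta_k$. Since $\|p_k-\mathbf 1\|_\infty\le4/7$, the diameter of $C_j$ is at most $5\delta_k=\varepsilon_j/2$.

The sets $C_j$ decrease with $j$. This is clear within a stage. Before the last call of a stage, $s$ has a zero entry, so $\mathcal R(s)$ contains $\{\|u\|_1\le w/2\le1\}$. With the final $s$ of that stage,

$$
\Gamma_{k+1}(u,w)=\Gamma_k\big(u/8,\ 1/2-s^\top u/8+w/64\big).
$$

For $(u,w)\in\mathcal R(0)$, the argument on the right lies in that set.

*3. Consistent answers:* Start with $Y_0=\{y_0\}$, where $y_0=(\Gamma_0(-\mathbf 1/m,2),z_0)$ and $z_0=0$. This is a Slater point.

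Given query $q_j$, choose a unit vector $e_j$ in the $z$-space, orthogonal to $e_1,\dots,e_{j-1}$ and to $q_1,\dots,q_j$. Set

$$
z_j=2\sum_{l<j}\varepsilon_le_l+\varepsilon_je_j.
$$

Project $q_j$ onto $\operatorname{conv}(Y_{j-1}\cup(C_j\times\{z_j\}))$, and write the result as

$$
\bar o=(1-\vartheta)y'+\vartheta(\bar b,z_j),\qquad y'\in Y_{j-1},\quad\bar b\in C_j,\quad\vartheta\in[0,1].
$$

Select a generator whose image $b_j$ maximizes $\langle q_j-\bar o,(b,0)\rangle$ over $b\in C_j$. Put $y_j=(b_j,z_j)$ and $Y_j=\operatorname{conv}(Y_{j-1}\cup\{y_j\})$. The answer is $o_j=P_{Y_j}[q_j]$.

After the last call, choose $e_{T'+1}$ orthogonal to the earlier $e_j$, to all queries, and to $\hat x$. Define

$$
y_{T'+1}=(0,\eta_K,z_{T'+1}),\qquad X_1=\operatorname{conv}\{y_0,\dots,y_{T'+1}\}.
$$

Note that $(0,\eta_K)\in C_{T'+1}$. We check that $o_j=P_{X_1}[q_j]$ for every $j$.

The point $\bar o+\vartheta(b_j-\bar b,0)$ lies in $Y_j$. The projection inequality at $\bar o$ and the choice of $b_j$ give

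$$
\|q_j-\bar o\|^2+\|o_j-\bar o\|^2\le\|q_j-o_j\|^2\le\|q_j-\bar o\|^2+\vartheta^2\varepsilon_j^2/4.
$$

Thus $\|o_j-\bar o\|\le\vartheta\varepsilon_j/2$. Since $\langle\bar o,e_j\rangle=\vartheta\varepsilon_j$, we obtain $\langle o_j,e_j\rangle\ge\vartheta\varepsilon_j/2$.

Now let $l>j$. The $(a,h)$-part of $y_l$ lies in $C_j$, and $z_l-z_j-\varepsilon_je_j$ is orthogonal to both $q_j$ and $o_j$. Using the choice of $b_j$ again,

$$
\langle q_j-o_j,\,y_l-y_j\rangle\le\vartheta\varepsilon_j^2/4-\vartheta\varepsilon_j^2/2\le0.
$$

Adding $\langle q_j-o_j,y_j-o_j\rangle\le0$ shows that the projection inequality at $o_j$ holds for every later point $y_l$. It therefore holds on all of $X_1$.

*4. The equilibrium:* We verify (5) for $x^\star=y_{T'+1}$ and $\lambda^\star=(1+\eta_K)p_K\in[0,2]^m$. It suffices to check each $y_j=(a_j,h_j,z_j)$ with $j\le T'$. There, the left side of (5) is

$$
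(1+\eta_K)(h_j+p_K^\top a_j-\eta_K)-z_{T'+1}^\top(z_{T'+1}-z_j). \tag{12}
$$

Suppose $y_j$ comes from $(u,w)$ in stage $k$, counting $y_0$ in stage 0. With the final $s$ of that stage, $w+s^\top u\ge1$. Also,

$$
\|p_K-p_k-\rho_ks\|_\infty\le\rho_k/7,\qquad\eta_K-\eta_k\le\tfrac{32}{63}\delta_k\rho_k.
$$

The first term of (12) is therefore at least $(1-\frac17-\frac{32}{63})\delta_k\rho_k\ge\delta_k\rho_k/3$. The subtracted term is at most

$$
4\sum_{l\ge\max\{j,1\}}\varepsilon_l^2\le410\,m\delta_k^2\le\delta_k\rho_k/3.
$$

So (5) holds. Moreover $\|x^\star\|\le1$, and (6) holds with $G=1$, so the game is normalized. Finally,

$$
\|\hat x-x^\star\|\ge\varepsilon_{T'+1}=\frac{8^{-K}}{250m}\ge\frac{8^{-T/m}}{2000m},
$$

which proves the claim when $m\ge\kappa$. $\blacksquare$

## VI. Voltage support example revisited

For the costs (2), $F$ is affine with matrix $2(I_N\otimes H_1+\Phi^\top H_2\Phi)$. We may therefore take

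$$
\kappa=\frac{\|H_1\|+\|\Phi^\top H_2\Phi\|}{\lambda_{\min}(H_1)}.
$$

Suppose the operator imposes $m$ voltage limits, and some locally feasible schedule meets them strictly. Then Theorems III.4 and IV.1 apply, and each charger uses the same local projection as in [1]. The convergence exponent is unaffected by redundant limits or by a small feasibility margin. These conclusions are analytical, and we report no simulations.

## VII. Conclusion

Linear convergence in strongly monotone aggregative games survives the combination of arbitrary closed convex local sets and convex coupling constraints, provided that a multiplier exists. The optimal deterministic oracle cost is $\Theta((\kappa+m)\log(1/\epsilon))$ per agent, and a distributed algorithm attains it. We have not optimized the absolute constants, and we do not claim that the network factor $\Delta$ is optimal. It remains open whether closed-form updates can attain $\kappa+m$, and whether asymptotic tracking can replace the exact network sums.
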